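# A Branching Newton Method and the Evaluation Complexity of Robust Efficiency for Strongly Convex Uncertain Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to replace a given decision by one that is no worse in the upper set order and is globally weakly robust efficient up to a tolerance $\varepsilon$. The ordering cone is any closed, convex, pointed and solid cone, and the uncertainty set is any compact set. The objectives are uniformly strongly convex, with bounded gradients and Lipschitz Hessians on a compact convex feasible set. An evaluation returns the derivatives for all scenarios, and other computations are not counted. In the worst case over all dimensions and uncertainty sets, with the other constants fixed and $\varepsilon$ small, the optimal number of second-order evaluations is $\exp\Theta(k\varepsilon^{-2/3})$. Here $k$ is the Dvoretzky dimension of the Gerstewitz functional, which has order $\log m$ for $m$ componentwise ordered objectives. A branching Newton method attains this bound, and randomization cannot improve it. For deterministic first-order methods, the optimal number is $\exp\Theta(k\varepsilon^{-1})$. We also approximate the complete weakly robust efficient set by a finite set whose size is independent of the dimension. Its logarithmic size has the optimal worst-case order for sufficiently large finite uncertainty sets.

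**Keywords.** Dvoretzky dimension; Evaluation complexity; Gerstewitz functional; Newton's method; Robust efficiency; Upper set order relation.

## 1. Introduction

In an uncertain multiobjective optimization problem (UMOP), a decision produces one objective vector for each scenario. Ehrgott, Ide and Schöbel [2] defined robust efficiency by comparing the resulting outcome sets. A decision maker who uses this concept faces three tasks.

(i) *Improvement*: replace the current decision by a weakly robust efficient one that is no worse.

(ii) *Certification*: determine whether the current decision can be improved appreciably.

(iii) *Representation*: describe all weakly robust efficient decisions by a finite list.

These tasks are nonconvex even when every scenario is strongly convex. Minimizing a worst-case weighted sum gives some weakly robust efficient point, but that point need not be comparable with the current decision.

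Ghosh, Kishor and Zhao [1] proposed a Newton descent method for finitely many locally strongly convex scenarios, using the partition sets of Bouza, Quintana and Tammer [3]. A quasi-Newton version appears in [4]. These analyses concern stationary points and local rates under a regularity condition. The paper [1] leaves open the treatment of infinite uncertainty sets and the discrete approximation of the complete solution set. Rates for proximal gradient methods under the lower set order are given in [5], and complexity bounds for problems without uncertainty are given in [6]. On the global side, there are characterizations by scalarization [7], semi-infinite reformulations [8], and a branch and bound method for decision uncertainty [9]. To our knowledge, no dimension-free global guarantee with a matching lower bound was known for the three tasks.

This paper provides such bounds. Let $\mu$ be the modulus of strong convexity, $G$ a bound on the gradients, and $H$ a Lipschitz constant of the Hessians. For a tolerance $\varepsilon>0$, put

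$$
\kappa=\frac{G^2}{\mu\varepsilon},\qquad 
\Lambda=\min\left\{\kappa,\ \frac{G^2}{\mu^2}\Big(\frac H\varepsilon\Big)^{2/3}\right\}.\tag{1.1}
$$

Let $k$ be the largest dimension of a subspace on which the Gerstewitz functional is within a factor two of a Euclidean norm. Once $\Lambda$ exceeds an absolute constant, we prove that the worst-case number of evaluations for the improvement task is

$$
\exp\Theta(k\Lambda)\ \text{ for second-order methods},\qquad
\exp\Theta(k\kappa)\ \text{ for deterministic first-order methods}.
$$

The implied constants are absolute, so the ordering cone enters only through $k$. The second-order bound also holds for certification. For representation with $p$ scenarios and large $\kappa$, a list of $\exp O(\kappa(k+\log p))$ points suffices, and this is sharp when $p\ge\kappa^2$. For an infinite uncertainty set, a covering number replaces $p$ in the upper bound. No regularity condition is needed.

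The bounds count evaluations, not the cost of subproblems, and the dimension and number of scenarios in the hard examples grow as $\varepsilon$ decreases. We show separately that, under the exponential time hypothesis, the saving from second derivatives does not carry over to running time.

Several ingredients come from earlier work. Our merit function is a standard scalarization of the upper set order; see [8]. Enumerating the possible choices of a short iterative procedure is familiar from core-set clustering [10] and from learning polyhedra with a margin [11]. We also use weighted subgradient estimates as in [12], cubic regularization [13], and the hidden-perturbation approach to lower bounds [14]. The main new step is a branching rule with unequal branch costs which, together with Talagrand's theorem [15], gives the exact dependence on the cone.

Section 2 states the problem and the tools. Section 3 derives global optimality conditions. Section 4 presents the method and the upper bounds. Section 5 constructs the worst-case examples, and Section 6 concludes.

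## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced operator norms, $[p]=\{1,\dots,p\}$, and $\Pi_X$ for the projection onto $X$. Logarithms are natural unless a base is shown.

Let $m\geq2$, let $C\subset\mathbb R^m$ be a closed, convex, pointed and solid cone, and fix $e\in\operatorname{int}C$. The Gerstewitz functional is

$$
\psi(u)=\min\{t:te\in u+C\}=\max_{w\in B}\langle w,u\rangle,
$$

where $B=\{w:\langle w,c\rangle\ge0\ \text{for all }c\in C,\ \langle w,e\rangle=1\}$ is compact and convex. The functional is sublinear and satisfies $\psi(u+te)=\psi(u)+t$. Moreover, $\{\psi\le0\}=-C$ and $\{\psi<0\}=-\operatorname{int}C$.

We consider the UMOP

$$
\mathscr P(\Omega):\qquad \min_{x\in X}F(x,\zeta),\qquad \zeta\in\Omega,
$$

where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\Omega$ is a nonempty compact metric space. Each $F(\cdot,\zeta)$ is a twice differentiable $\mathbb R^m$-valued map near $X$. The map $F$ and its first two $x$-derivatives are continuous on $X\times\Omega$. Put

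$$
F_\Omega(x)=\{F(x,\zeta):\zeta\in\Omega\},\qquad f_{w,\zeta}(x)=\langle w,F(x,\zeta)\rangle.
$$

We assume that, for all $w\in B$, $\zeta\in\Omega$ and $x,y\in X$,

- **(A1)** $\nabla^2f_{w,\zeta}(x)\succeq\mu I$;
- **(A2)** $\|\nabla f_{w,\zeta}(x)\|\le G$;
- **(A3)** $\|\nabla^2f_{w,\zeta}(x)-\nabla^2f_{w,\zeta}(y)\|\le H\|x-y\|$.

Here $\mu,G>0$ and $H\in(0,\infty]$, where $H=\infty$ means that (A3) is dropped. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, these are conditions on the individual objectives.

**Definition 2.1.** Let $\varepsilon\ge0$.

(i) A point $y\in X$ is *$\varepsilon$-efficient* if no $z\in X$ satisfies $F_\Omega(z)\subseteq F_\Omega(y)-\varepsilon e-\operatorname{int}C$. For $\varepsilon=0$, this is weak robust efficiency [1, 2].

(ii) An *$\varepsilon$-improvement* of $x_0\in X$ is an $\varepsilon$-efficient point $y$ with $F_\Omega(y)\subseteq F_\Omega(x_0)-C$.

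**Definition 2.2.** A *first-order evaluation* at $x\in X$ returns $F(x,\zeta)$ and $\nabla F(x,\zeta)\in\mathbb R^{n\times m}$ for all $\zeta\in\Omega$. A *second-order evaluation* also returns the Hessians. An algorithm knows all data except $F$, which it accesses only through evaluations.

Fix $C,e,\mu,G,H$ and $\varepsilon>0$. Let $\mathcal Q_2$ be the least number of second-order evaluations with which some randomized algorithm finds an $\varepsilon$-improvement with probability at least $2/3$, for every $n,X,\Omega,F$ satisfying the assumptions and every $x_0\in X$. Let $\mathcal Q_1$ be the corresponding number for deterministic algorithms using first-order evaluations.

### 2.1. The Dvoretzky dimension of an ordering cone

**Definition 2.3.** The number $k=k(C,e)$ is the largest integer for which some linear map $T:\mathbb R^k\to\mathbb R^m$ satisfies

$$
\tfrac12\|z\|\le\psi(Tz)\le\|z\|\qquad\text{for all }z\in\mathbb R^k.\tag{2.1}
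$$

Such a map is injective and its range omits $-e$, so $k\le m-1$. If $u$ is not a multiple of $e$, pointedness gives $\psi(u)+\psi(-u)>0$. Adding a multiple of $e$ and rescaling yields $\psi(\pm u)=1$. Thus $k\ge1$.

For a nonempty bounded set $K\subset\mathbb R^n$, let $\omega(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. We use three known results.

**Proposition 2.1.** *There are absolute constants $c_1,c_2>0$ for which the following hold.*

(i) [16, Sections 2.5 and 5.4] *If $Y_1,\dots,Y_M$ are $L$-Lipschitz functions of $g$, then $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+L\sqrt{2\log M}$.*

(ii) (Dvoretzky–Milman; [17, Section 11.3]) *Suppose that $\|v\|\le G$ for all $v\in K$. For every $d\ge1$, there is a $d\times n$ matrix $\Gamma$ such that*

$$
\Big|\sup_{v\in K}\langle\Gamma v,z\rangle-\omega(K)\|z\|\Big|\le c_1G\sqrt d\,\|z\|\qquad\text{for all }z\in\mathbb R^d.
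$$

(iii) (Talagrand [15, Theorem 2]) *If $0\in K$, then $K$ lies in the closed convex hull of a sequence $(v_i)_{i\ge1}$ with $\|v_i\|\sqrt{\log(i+1)}\le c_2\,\omega(K)$.*

**Proposition 2.2.** *The standard cones have the following dimensions.*

(i) *For $\mathbb R^m_+$ with $e=(1,\dots,1)^\top$, $k=\Theta(\log m)$.*

(ii) *For the Lorentz cone $\{(u,t):\|u\|\le t\}\subset\mathbb R^m$ with $e=(0,1)$, $k=m-1$.*

(iii) *For the positive semidefinite $d\times d$ matrices, $d\geq 2$, with $e=I$, $k=\Theta(d)$.*

*Proof.* By (2.1), $\mathbb E\psi(Tg)\ge\sqrt k/4$ and $\|T^\top w\|\le1$ for all $w\in B$.

(i) Proposition 2.1(i) gives $\sqrt k/4\le\sqrt{2\log m}$. Conversely, the unit sphere of $\mathbb R^d$ has a $1$-net with at most $3^d$ points. Taking these points as the rows of $T$, with repetitions if necessary, gives $k\ge\lfloor\log_3m\rfloor$.

(ii) Here $\psi(u,t)=t+\|u\|$, and we take $Tz=(z,0)$.

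(iii) Here $\psi$ is the largest eigenvalue. The matrices $\left(\begin{smallmatrix}0&z^\top\\ z&0\end{smallmatrix}\right)$ give $k\ge d-1$. For a $\frac14$-net of the sphere with at most $9^d$ points $u$, we have $\psi(Y)\le2\max_u|u^\top Yu|$. Hence $\sqrt k/4\le2\sqrt{2\log(2\cdot9^d)}$. ∎

## 3. Global Optimality Conditions

Define the continuous function

$$
\Delta(y,x)=\max_{\zeta\in\Omega}\min_{\xi\in\Omega}\psi\big(F(y,\zeta)-F(x,\xi)\big).
$$

For the given point $x_0$, write $\varphi=\Delta(\cdot,x_0)$ and $\varphi^*=\min_X\varphi$.

**Lemma 3.1.** *Let $x,y,z\in X$ and $\varepsilon\ge0$.*

(i) *$\Delta(y,x)\le t$ if and only if $F_\Omega(y)\subseteq F_\Omega(x)+te-C$. A point $y$ is $\varepsilon$-efficient if and only if $\Delta(\cdot,y)\ge-\varepsilon$ on $X$.*

(ii) *$\Delta(z,x)\le\Delta(z,y)+\Delta(y,x)$ and $\Delta(x,x)=0$.*

(iii) *If $\varphi(y)\le\min\{0,\varphi^*+\varepsilon\}$, then $y$ is an $\varepsilon$-improvement of $x_0$.*

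*Proof.* Part (i) follows from compactness and the description of the sublevel sets of $\psi$. Composing the inclusions in (i) gives the triangle inequality. Clearly $\Delta(x,x)\le0$, while the triangle inequality gives $\Delta(x,x)\le2\Delta(x,x)$. This proves (ii). Part (iii) follows from (i) and $\Delta(z,y)\ge\varphi(z)-\varphi(y)\ge-\varepsilon$. ∎

A scenario is *active* at $y$ if it attains the maximum that defines $\varphi(y)$. Put

$$
K(y,\zeta)=\{\nabla F(y,\zeta)w:w\in B\}.
$$

Although $\varphi$ is nonconvex, the next lemma shows that one active scenario supplies a subgradient inequality toward every target point. Only the choice of the vector in $K(y,\zeta)$ depends on the target.

**Lemma 3.2.** *For all $x,y\in X$ and $\zeta\in\Omega$,*

$$
\psi\big(F(y,\zeta)-F(x,\zeta)\big)+\tfrac\mu2\|y-x\|^2\le\max_{v\in K(y,\zeta)}\langle v,y-x\rangle.\tag{3.1}
$$

*If $\zeta$ is active at $y$, then*

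$$
\varphi(y)-\varphi(x)+\tfrac\mu2\|y-x\|^2\le\max_{v\in K(y,\zeta)}\langle v,y-x\rangle.\tag{3.2}
$$

*Proof.* By (A1),

$$
f_{w,\zeta}(y)-f_{w,\zeta}(x)+\tfrac\mu2\|y-x\|^2\le\langle\nabla f_{w,\zeta}(y),y-x\rangle.
$$

Maximizing over $w\in B$ gives (3.1). Next, choose $\xi$ with $\psi(F(x,\zeta)-F(x_0,\xi))\le\varphi(x)$. If $\zeta$ is active at $y$, then

$$
\varphi(y)\le\psi\big(F(y,\zeta)-F(x_0,\xi)\big)\le\psi\big(F(y,\zeta)-F(x,\zeta)\big)+\varphi(x),
$$

and (3.2) follows. ∎

We now replace $K(y,\zeta)$ by a list of directions that can be enumerated.

**Definition 3.1.** A *$W$-dictionary* for $K\subset\mathbb R^n$ is a sequence $(v_i)_{i\ge1}$ in $\mathbb R^n$ such that

$$
\|v_i\|^2\le\frac W{\log(i+1)}\quad\text{for all }i,\qquad
\sup_{v\in K}\langle v,u\rangle\le\sup_i\langle v_i,u\rangle\quad\text{for all }u\in\mathbb R^n.
$$

**Lemma 3.3.** *There is an absolute constant $c_0$ such that every set $\bigcup_{j=1}^MK(y,\zeta_j)$, with $y\in X$, has a $W$-dictionary with $W=c_0G^2(k+\log M)$.*

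*Proof.* Let $J=\nabla F(y,\zeta_j)$ and $K=JB$. Suppose that $\omega(K)\ge3c_1G\sqrt{k+1}$. By (A2), Proposition 2.1(ii) applies with $d=k+1$. Since

$$
\sup_{v\in K}\langle\Gamma v,z\rangle=\psi(J^\top\Gamma^\top z),
$$

the map $J^\top\Gamma^\top/(\omega(K)+c_1G\sqrt{k+1})$ satisfies (2.1) in dimension $k+1$. This contradicts the definition of $k$.

Thus $\omega(K(y,\zeta_j))<3c_1G\sqrt{k+1}$ for every $j$. The support functions of these sets are $G$-Lipschitz, so Proposition 2.1(i) gives

$$
\omega\Big(\{0\}\cup\bigcup_{j=1}^MK(y,\zeta_j)\Big)\le3c_1G\sqrt{k+1}+G\sqrt{2\log(M+1)}.
$$

Proposition 2.1(iii) and $k\ge1$ complete the proof. ∎

## 4. Branching Newton Method and Its Complexity Analysis

Let $F_y(\cdot,\zeta)$ be the second-order Taylor polynomial of $F(\cdot,\zeta)$ at $y$. For $H<\infty$, define the regularized Newton model

$$
\mathscr M_y(z)=\max_{\zeta\in\Omega}\min_{\xi\in\Omega}\psi\big(F_y(z,\zeta)-F(x_0,\xi)\big)+\tfrac H6\|z-y\|^3.
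$$

By (A3), $\psi\big(\pm(F(z,\zeta)-F_y(z,\zeta))\big)\le\frac H6\|z-y\|^3$. Therefore

$$
\varphi(z)\le\mathscr M_y(z)\le\varphi(z)+\tfrac H3\|z-y\|^3\qquad\text{for all }y,z\in X.\tag{4.1}
$$

Set

$$
\rho=\max\{(\varepsilon/\mu)^{1/2},(\varepsilon/H)^{1/3}\},\qquad\text{so that}\qquad\Lambda=\frac{G^2}{\mu^2\rho^2}.
$$

The method builds a tree whose nodes consist of a point $y$ and an accumulated cost $t$. Using the $i$-th direction of a dictionary costs $\log(i+1)$.

**Algorithm 1.** Branching Newton method for $\mathscr P(\Omega)$

**Step 0:** Set $W=c_0kG^2$ and $\tau=16W/(\mu\rho)^2$. Create the root $(x_0,0)$.

**Step 1:** Take an unprocessed node $(y,t)$ and evaluate $F$ at $y$. Choose an active scenario $\zeta$ and a $W$-dictionary $(v_i)$ for $K(y,\zeta)$.

**Step 2:** For every $i$ with $t'=t+\log(i+1)\le\tau$, create the node $(y',t')$, where

$$
y'=\Pi_X(y-\eta v_i),\qquad\eta=\frac2\mu\Big(1-\frac{t^2}{t'^2}\Big).\tag{4.2}
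$$

**Step 3:** If an unprocessed node remains, go to Step 1.

**Step 4:** If $\rho=(\varepsilon/\mu)^{1/2}$, return a node point with the least value of $\varphi$. Otherwise, minimize $\mathscr M_y$ over $X$ for each node point $y$, and return a minimizer with the least model value.

The key estimate holds for any choice of the directions.

**Lemma 4.1.** *Let $W,\tau>0$. Build a tree from $(x_0,0)$ by Step 2, using at each node any sequence with $\|v_i\|^2\le W/\log(i+1)$. The tree has at most $3\exp(2\tau)$ nodes. For every $x\in X$, some node $(y,t)$ and its sequence satisfy*

$$
\sup_i\langle v_i,y-x\rangle\le\frac\mu4\|y-x\|^2+\frac{4W}{\mu\tau}.\tag{4.3}
$$

*Proof.* The nodes correspond to the words $(i_1,\dots,i_j)$, $j\ge0$, with $\prod_l(i_l+1)\le\exp\tau$. Each such word satisfies $1\le\exp(2\tau)\prod_l(i_l+1)^{-2}$. Summing over all words bounds the number of nodes by

$$
\exp(2\tau)\sum_{j\ge0}(\pi^2/6-1)^j\le3\exp(2\tau).
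$$

Put $a=4W/(\mu\tau)$, and suppose that (4.3) fails at every node. The supremum is then positive, and it is attained because $v_i\to0$. Starting from the root, always follow a maximizing index. Continue with (4.2) up to and including the first step whose accumulated cost $t_*$ exceeds $\tau$. Such a step exists because each step costs at least $\log2$. Every step, including the last, starts at a node of the tree.

Consider one step, and let $\ell=t'-t=\log(i+1)$. Nonexpansiveness of the projection gives

$$
\|y'-x\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|y-x\|^2-2\eta a+\frac{\eta^2W}{\ell}.
$$

We have $1-\eta\mu/2=t^2/t'^2$ and $\eta\le4\ell/(\mu t')$. Hence

$$
t'^2\|y'-x\|^2\le t^2\|y-x\|^2-\frac{4a}\mu(t'^2-t^2)+\frac{16W}{\mu^2}(t'-t).
$$

Summing along the path yields $0\le-4at_*^2/\mu+16Wt_*/\mu^2$. Thus $a\le4W/(\mu t_*)<a$, a contradiction. ∎

**Theorem 4.1.** (Global improvement). *Under (A1)–(A3), Algorithm 1 makes at most $3\exp(32c_0k\Lambda)$ second-order evaluations and returns an $\varepsilon$-improvement $\bar y$ of $x_0$ with*

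$$
\varphi(\bar y)\le\min\{0,\varphi^*+\varepsilon\}.\tag{4.4}
$$

*When run with $H=\infty$, it achieves (4.4) under (A1)–(A2) with at most $3\exp(32c_0k\kappa)$ first-order evaluations.*

*Proof.* Since $\tau=16c_0k\Lambda$, the count follows from Lemma 4.1. Let $x^*$ minimize $\varphi$. By (3.2) and (4.3), some node point $y$ satisfies

$$
\varphi(y)-\varphi^*+\tfrac\mu4\|y-x^*\|^2\le\tfrac\mu4\rho^2.
$$

If $\rho=(\varepsilon/\mu)^{1/2}$, then $\varphi(y)\le\varphi^*+\varepsilon/4$. The root has value zero, so (4.4) holds. This case includes $H=\infty$ and uses no Hessians.

Otherwise, $\|y-x^*\|\le\rho=(\varepsilon/H)^{1/3}$, and (4.1) gives $\mathscr M_y(x^*)\le\varphi^*+\varepsilon/3$. Also, $\mathscr M_{x_0}(x_0)=0$. Every model majorizes $\varphi$, so (4.4) holds again. Lemma 3.1(iii) completes the proof. ∎

By (4.4), $\varphi(\bar y)=0$ if $x_0$ is weakly robust efficient, whereas $\varphi(\bar y)<0$ if $x_0$ is not $\varepsilon$-efficient. One further evaluation therefore distinguishes these two cases.

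**Remark 4.1.** For $C=\mathbb R^m_+$ and $e=(1,\dots,1)^\top$, the dictionary is explicit. Take the $m$ gradients of the active scenario, followed by zeros, and use $W=G^2\log(m+1)$. The tree then has at most $3(m+1)^{32\Lambda}$ nodes. With $p$ scenarios, the first-order version needs one evaluation, one projection and $O(p^2m+n)$ further operations per node.

**Remark 4.2.** The theorem also applies to unconstrained problems that satisfy (A1) on $\mathbb R^n$. Let $G_0$ bound the gradients at $x_0$. Fix $w\in B$, and let $\zeta$ maximize $f_{w,\zeta}(x_0)$. If $\varphi(y)\le0$, then $f_{w,\zeta}(y)\le f_{w,\zeta}(x_0)$, so $\|y-x_0\|\le2G_0/\mu$. We may take this ball as $X$ and require (A2) and (A3) only there.

The same tree approximates the complete solution set.

**Theorem 4.2.** (Representation). *Assume (A1)–(A2). Suppose that, for every $y\in X$, there are $M$ scenarios $\zeta_1,\dots,\zeta_M$, depending on $y$, such that*

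$$
F_\Omega(y)\subseteq\{F(y,\zeta_j):j\in[M]\}+\tfrac\varepsilon2e-C.\tag{4.5}
$$

*Then at most $3\exp(16c_0\kappa(k+\log M))$ first-order evaluations produce a set $S\subseteq X$, of at most that cardinality, such that*

(a) *every point of $S$ is $2\varepsilon$-efficient;*

(b) *for every $x\in X$, some $y\in S$ satisfies $F_\Omega(y)\subseteq F_\Omega(x)+\varepsilon e-C$;*

(c) *every weakly robust efficient point is within distance $2\sqrt{\varepsilon/\mu}$ of $S$.*

*Proof.* Build the tree with $W=c_0G^2(k+\log M)$ and $\tau=8W/(\mu\varepsilon)$, using at $y$ a dictionary for $\bigcup_jK(y,\zeta_j)$. Lemma 4.1 gives the count. By (4.5),

$$
\Delta(y,x)\le\tfrac\varepsilon2+\max_j\psi\big(F(y,\zeta_j)-F(x,\zeta_j)\big).
$$

Together with (3.1) and (4.3), this shows that every $x\in X$ has a node point $y_x$ with

$$
\Delta(y_x,x)+\tfrac\mu4\|y_x-x\|^2\le\varepsilon.\tag{4.6}
$$

Let $S$ consist of the node points $y$ such that $\Delta(y',y)\ge-\varepsilon$ for all node points $y'$. This selection needs no new evaluations.

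For $y\in S$ and $z\in X$, we have $\Delta(z,y)\ge\Delta(y_z,y)-\Delta(y_z,z)\ge-2\varepsilon$. This proves (a).

If $x$ is weakly robust efficient, then $\Delta(z,y_x)\ge\Delta(z,x)-\Delta(y_x,x)\ge-\varepsilon$ for all $z\in X$, so $y_x\in S$. Since $\Delta(y_x,x)\ge0$, (4.6) gives (c).

For arbitrary $x$, let $x'$ minimize $\Delta(\cdot,x)$. By Lemma 3.1(iii), $x'$ is weakly robust efficient and $\Delta(x',x)\le0$. Hence $y_{x'}\in S$ and $\Delta(y_{x'},x)\le\varepsilon$, which proves (b). ∎

For finite $\Omega$, condition (4.5) holds with $M=|\Omega|$. For general $\Omega$, suppose that each $F_\Omega(y)$ lies in a ball of radius $D$ for the norm $\max\{\psi(u),\psi(-u)\}$. A maximal $\varepsilon/2$-separated subset then gives $M\le(1+4D/\varepsilon)^m$.

## 5. Worst-Case Examples and Lower Bounds

All examples have a common form. Let $T$ satisfy (2.1), let $X$ be the ball of radius $R=G/(8\mu)$ about the origin, and let $\Omega$ be finite. Define

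$$
F^h(x,\zeta)=\big(\mu\|x\|^2-h(x)\big)e+\tfrac G4T(L_\zeta x+b_\zeta),\tag{5.1}
$$

where $b_\zeta\in\mathbb R^k$ and $L_\zeta:\mathbb R^n\to\mathbb R^k$ is linear with $\|L_\zeta\|\le2$. Call a smooth function $h$ *admissible* if, on $X$, we have $\|\nabla h\|\le G/4$ and $\|\nabla^2h\|\le\mu$, and $\nabla^2h$ is $H$-Lipschitz. Since $\|T^\top w\|\le1$ on $B$, assumptions (A1)–(A3) hold for admissible $h$. In addition, $\nabla^2f_{w,\zeta}\preceq3\mu I$.

Let $\Delta^h$ denote the function $\Delta$ for $F^h$, and put

$$
P(x)=\{L_\zeta x+b_\zeta:\zeta\in\Omega\},\qquad\delta(y,x)=\max_{u\in P(y)}\operatorname{dist}(u,P(x)).
$$

By (2.1),

$$
\Delta^0(y,x)\ge\mu(\|y\|^2-\|x\|^2)+\tfrac G8\delta(y,x).\tag{5.2}
$$

If $P(y)=P(x)$, the two outcome sets are translates along $e$, and

$$
\Delta^h(y,x)=\mu(\|y\|^2-\|x\|^2)-h(y)+h(x).\tag{5.3}
$$

For $d\ge1$, let $Z_d$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ with mutual distances greater than one. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $\exp(-d/8)$ of the cube. Hence $|Z_d|\ge\exp(d/8)$.

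Below, $c>0$ is a sufficiently small absolute constant and $\Lambda_0$ is a sufficiently large one.

### 5.1. Second-order methods

**Theorem 5.1.** *If $\Lambda\ge\Lambda_0$, then $\mathcal Q_2\ge\exp(ck\Lambda)$. The same bound holds for distinguishing, with probability at least $2/3$, a weakly robust efficient $x_0$ from one that is not $\varepsilon$-efficient. Both bounds remain valid if evaluations return derivatives of all orders.*

*Proof.* Fix a smooth function $\beta$ on $\mathbb R$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$. The first three derivatives of $\chi(x)=\beta(\|x\|^2)$ have operator norms bounded by a constant $A\ge1$ that does not depend on the dimension. Set

$$
N=\Big\lfloor\frac{\Lambda}{(512A)^2}\Big\rfloor,\qquad n=kN,\qquad r=\frac G{32\mu\sqrt N}.
$$

Then $16A\rho\le r\le R$.

*The unperturbed problem.* Split $x\in\mathbb R^n$ into blocks $x^{(1)},\dots,x^{(N)}\in\mathbb R^k$. Choose $b_1,\dots,b_N\in\mathbb R^k$ with mutual distances at least $8R$. Take $\Omega=[N]\times\{\pm1\}^k$, with

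$$
L_{(i,\sigma)}x=\operatorname{diag}(\sigma)x^{(i)},\qquad b_{(i,\sigma)}=b_i.
$$

All points of $V=\{\pm r/\sqrt n\}^n$ have norm $r$ and the same set $P(x)$. Fix $x_0\in rZ_n\subseteq V$.

Let $y\in X$, and let $x$ be a nearest point of $V$. The separation of the $b_i$ implies

$$
\delta(y,x_0)=\max_i\|y^{(i)}-x^{(i)}\|\ge\|y-x\|/\sqrt N.
$$

Also, $\|y\|^2-r^2\ge-2r\|y-x\|$. Thus (5.2) gives

$$
\Delta^0(y,x_0)\ge\frac G{16\sqrt N}\operatorname{dist}(y,V).\tag{5.4}
$$

In particular, $x_0$ is weakly robust efficient for $F^0$.

*The perturbations.* For $s\in rZ_n\setminus\{x_0\}$, define

$$
h_s(x)=2\varepsilon\chi\big(2(x-s)/r\big).
$$

This function is supported in the closed ball $U_s$ of radius $r/2$ about $s$. These balls are pairwise disjoint and omit $x_0$. For $j=1,2,3$, the $j$-th derivative of $h_s$ has norm at most $2^{j+1}A\varepsilon/r^j$. Since $\varepsilon\le\mu\rho^2$, $\varepsilon\le H\rho^3$ and $r\ge16A\rho$, these bounds are at most $\mu r$, $\mu$ and $H$, respectively. Hence $h_s$ is admissible.

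By (5.3), $\Delta^{h_s}(s,y)=-2\varepsilon$ for every $y\in V\setminus U_s$. No such point, including $x_0$, is $\varepsilon$-efficient for $F^{h_s}$. On the other hand, if $y\notin U_s$ and $\Delta^{h_s}(y,x_0)\le0$, then $y\in V$ by (5.4). Therefore every $\varepsilon$-improvement of $x_0$ for $F^{h_s}$ lies in $U_s$.

*Counting evaluations.* Consider an algorithm that makes at most $Q$ evaluations. Fix its random choices and run it on $F^0$. Its evaluation points and its output meet at most $Q+1$ of the balls $U_s$. For every other $s$, the run on $F^{h_s}$ is identical and its output is incorrect. Averaging over $s$ and over the random choices gives

$$
Q+1\ge\tfrac23(|Z_n|-1)\ge\tfrac23\big(\exp(kN/8)-1\big).
$$

For the distinguishing problem, the run on $F^0$ must evaluate in each $U_s$ with probability at least $1/3$. Hence $Q\ge(|Z_n|-1)/3$. Both claims follow from the choice of $N$. ∎

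At and near $x_0$, the outcomes of different scenarios in this example are pairwise incomparable, by (2.1). Thus $x_0$ is regular in the sense of [1], and its partition set has only one element.

### 5.2. First-order methods

A *test* is a pair $(L,Y)$, where $L:\mathbb R^n\to\mathbb R^k$ is linear with $\|L\|\le2$, and $Y$ is a nonempty finite set of vectors of norm at most $R$. A point $x$ *passes* the test if $Lx\in Y$.

Given finitely many tests $(L_j,Y_j)$, choose offsets $b_j$ with mutual distances at least $8R$. In (5.1), use for each $j$ the scenario $(L_j,b_j)$ and the scenarios $(0,b_j+u)$, $u\in Y_j$. All points that pass every test have the same set $P(x)=\bigcup_j(b_j+Y_j)$. If $x_0$ is such a point, the separation of the offsets gives

$$
\delta(y,x_0)=\max_j\operatorname{dist}(L_jy,Y_j)\qquad\text{for all }y\in X.\tag{5.5}
$$

**Theorem 5.2.** *If $\kappa\ge\Lambda_0$, then $\mathcal Q_1\ge\exp(ck\kappa)$ for every $H\in(0,\infty]$. This bound already holds for quadratic objectives and finite uncertainty sets.*

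*Proof.* Let $N$ be the largest even integer not exceeding $\kappa/(3\cdot10^5)$. Put

$$
Z=Z_k,\qquad \bar Z=Z\cup\{0\},\qquad\gamma=\frac G{160\mu N},\qquad r=\gamma\sqrt N.
$$

The vector $x$ has one block $x^{(v)}\in\mathbb R^k$ for each word $v$ over $Z$ of length less than $N$. We impose the following tests:

- $x^{(\emptyset)}\in\gamma Z$, and $x^{(v)}\in\gamma\bar Z$ for every other word $v$;
- for every word $v$ of length at most $N-2$ and every $z\in Z$,

$$
x^{(v)}+\tfrac14x^{(vz)}\in\gamma\big\{a+\tfrac14a':a,a'\in\bar Z,\ (a,a')\ne(z,0)\big\}.\tag{5.6}
$$

For $s\in Z^N$, define $x_s$ by $x_s^{(s_1\cdots s_j)}=\gamma s_{j+1}$ for $0\le j<N$, with all other blocks zero. Every $x_s$ passes all tests and has norm $r\le R$. Let $x_0$ be one of these points.

*Points no worse than $x_0$.* Let $y\in X$ and $\delta=\delta(y,x_0)$. We claim that

$$
\|y\|^2\ge r^2-10N\gamma\delta.\tag{5.7}
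$$

This is immediate if $\delta\ge\gamma/10$. Otherwise, each block $y^{(v)}$ is within $\delta$ of a unique point $\gamma a_v$ with $a_v\in\bar Z$, and $a_\emptyset\in Z$.

Suppose that $a_v=z\in Z$ and $a_{vz}=0$. Then $y^{(v)}+\frac14y^{(vz)}$ is within $5\delta/4$ of $\gamma z$, whose distance from the set in (5.6) is at least $\gamma/4$. By (5.5), $\gamma/4\le9\delta/4$, a contradiction. Following the labels from the empty word therefore gives $N$ blocks of norm at least $\gamma-\delta$. This proves (5.7).

Now (5.2) gives $\Delta^0(y,x_0)\ge G\delta/16$. If $\Delta^0(y,x_0)\le0$, then $y$ passes all tests, and (5.3) and (5.7) give $\|y\|=r$.

*A hidden quadratic.* Run a correct deterministic algorithm with $Q$ first-order evaluations on $F^0$. Its output $y$ passes all tests and has norm $r$. Let $E$ be the span of $y$ and the evaluation points. Suppose that $Q+1\le|Z|^{N/2}/25$.

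Extend each word $u\in Z^{N/2}$ to a word $s(u)\in Z^N$. Keep the blocks of $x_{s(u)}$ indexed by words of length at least $N/2$, set the others to zero, and normalize to obtain $\theta_u$. These unit vectors have disjoint supports, and $\langle x_{s(u)},\theta_u\rangle=r/\sqrt2$. Since $\sum_u\|\Pi_E\theta_u\|^2\le Q+1$, some $u$ satisfies $\|\Pi_E\theta_u\|\le1/5$. For $s=s(u)$,

$$
\operatorname{dist}(x_s,E)\ge\langle x_s,\theta_u-\Pi_E\theta_u\rangle\ge\frac r{\sqrt2}-\frac r5\ge\frac r2.
$$

The quadratic $h(x)=\frac\mu2\operatorname{dist}(x,E)^2$ is admissible, and it vanishes on $E$ together with its gradient. The algorithm therefore returns the same point $y$ on $F^h$. However, (5.3) gives

$$
\Delta^h(x_s,y)\le-\frac{\mu r^2}8=-\frac{\kappa\varepsilon}{204800N}<-\varepsilon,
$$

so this output is incorrect. Hence $Q+1>\exp(kN/16)/25$, which proves the theorem. ∎

Theorems 4.1, 5.1 and 5.2, together with $\kappa\ge\Lambda$, give the main result.

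**Theorem 5.3.** (Evaluation complexity). *There are absolute constants $c,c',\Lambda_0>0$ such that, for every $C,e,\mu,G,H$ as in Section 2 and every $\varepsilon>0$ with $\Lambda\ge\Lambda_0$,*

$$
ck\Lambda\le\log\mathcal Q_2\le c'k\Lambda,\qquad ck\kappa\le\log\mathcal Q_1\le c'k\kappa.
$$

*Both upper bounds are attained by deterministic algorithms.*

For $H<\infty$ and $\varepsilon\le\mu^3/H^2$, we have $\Lambda=(G/\mu)^2(H/\varepsilon)^{2/3}$. Thus, as $\varepsilon\to0$, Algorithm 1 needs superpolynomially fewer evaluations in the worst case than any deterministic first-order method, including quasi-Newton methods.

### 5.3. The complete solution set

**Theorem 5.4.** *Let $\kappa\ge\Lambda_0$, and let $p\ge\kappa^2$ be an integer. There is a quadratic problem with $p$ scenarios satisfying (A1)–(A3) for which every set $S\subseteq X$ with property (b) or property (c) of Theorem 4.2 satisfies*

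$$
\log|S|\ge c\kappa(k+\log p).
$$

*Proof.* Let $N=\lfloor\kappa/8192\rfloor$ and $\gamma=G/(16\mu N)$. Use $p$ blocks in $\mathbb R^k$. In (5.1), take $h=0$, $\Omega=[p]$, $L_ix=x^{(i)}$, and offsets with mutual distances at least $8R$. Then $\delta(y,x)=\max_i\|y^{(i)}-x^{(i)}\|$ on $X\times X$.

If $x$ has exactly $N$ nonzero blocks, each of norm $\gamma$, then $x\in X$. For such $x$, (5.2) gives

$$
\Delta^0(y,x)\ge\mu\|y-x\|^2+\big(\tfrac G8-2\mu N\gamma\big)\delta(y,x)=\mu\|y-x\|^2.
$$

Hence $x$ is weakly robust efficient, and either (b) or (c) forces $\operatorname{dist}(x,S)\le2\sqrt{\varepsilon/\mu}$.

Form $N$ disjoint groups of $\lfloor p/N\rfloor$ blocks. In each group, choose one block and give it a value in $\gamma Z_k$. Set all remaining blocks to zero. The number of choices in each group is

$$
a=\lfloor p/N\rfloor|Z_k|\ge4\sqrt p\,\exp(k/8).
$$

A Hamming ball of radius $N/2$ in $[a]^N$ has at most $2^Na^{N/2}$ elements. Greedy selection therefore gives at least $(a/4)^{N/2}$ points, any two of which differ in more than $N/2$ groups. Their mutual distances exceed $\gamma\sqrt{N/2}\ge4\sqrt{\varepsilon/\mu}$, so they require distinct points of $S$. Thus $\log|S|\ge N(k+\log p)/16$. ∎

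### 5.4. Running time and other settings

The exponential time hypothesis [18] implies that 3-SAT with $N$ variables has no deterministic $2^{o(N)}$-time algorithm. Under this hypothesis, the exponential dependence on $1/\varepsilon$ of the first-order method in Remark 4.1 is necessary even for explicitly given data.

**Theorem 5.5.** *Assume the exponential time hypothesis. Consider problems (5.1) with rational data, $h=0$, $C=\mathbb R^2_+$, $e=(1,1)^\top$ and $\mu=G=1$. No deterministic algorithm distinguishes a weakly robust efficient $x_0$ from one that is not $\varepsilon$-efficient in time $2^{o(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Here $k=1$, and we take $Tz=(z,-z)^\top$. Consider a formula with $N$ variables. After adding at most two variables, we may assume that each clause contains three distinct variables. Put $\gamma=1/(512N)$, $\varepsilon=2^{-15}/N$ and $x_0=4\gamma(1,\dots,1)^\top$. Writing $x^{(i)}$ for the coordinates of $x$, impose the tests

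$$
x^{(i)}\in\gamma\{-1,1,4\}\quad(i\in[N]),\qquad x^{(1)}+x^{(i)}\in\gamma\{-2,0,2,8\}\quad(i\ge2).
$$

For each clause, let $Lx$ be the sum of its three coordinates, with minus signs for negated variables, and impose $Lx\in\gamma\{-1,1,3\}\cup\{Lx_0\}$. The points that pass all tests are $x_0$ and the points of $\{\pm\gamma\}^N$ that encode satisfying assignments.

If $y$ encodes a satisfying assignment, then (5.3) gives $\Delta^0(y,x_0)=-15N\gamma^2<-\varepsilon$.

Suppose that the formula is unsatisfiable. Let $y\in X$ and $\delta=\delta(y,x_0)$. If $\delta<\gamma/4$, round each coordinate of $y$ to $\gamma\{-1,1,4\}$. Each test value of the rounded point is within $4\delta<\gamma$ of an allowed value, and both are integer multiples of $\gamma$. The rounded point thus passes all tests and equals $x_0$. Hence $\|y\|^2-\|x_0\|^2\ge-8N\gamma\delta$.

If $\delta\ge\gamma/4$, then $\|y\|^2-\|x_0\|^2\ge-16N\gamma^2\ge-64N\gamma\delta$. In both cases, (5.2) gives $\Delta^0(y,x_0)\ge0$, so $x_0$ is weakly robust efficient. An algorithm as in the statement would therefore decide 3-SAT in time $2^{o(N)}$. ∎

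**Remark 5.1.** (Convex objectives). Suppose that (A1) is weakened to convexity, (A3) is dropped, and $\operatorname{diam}X\le D$. For large $GD/\varepsilon$, both evaluation complexities become $\exp\Theta(kG^2D^2/\varepsilon^2)$.

For the upper bound, add $\frac{\varepsilon}{2D^2}\|x-x_0\|^2e$ to $F$. This raises $\varphi$ by an amount between $0$ and $\varepsilon/2$, so it suffices to apply (4.4) with tolerance $\varepsilon/2$. For the lower bound, use the proof of Theorem 5.1 with $H=\infty$ and $\mu=(64A)^2\varepsilon/D^2$. Then $r\le D/2$, and the proof remains valid when $X$ is replaced by the ball of radius $r$.

**Remark 5.2.** (The lower set order). There is no dimension-free bound if "no worse" means $F_\Omega(x)\subseteq F_\Omega(y)+C$ and efficiency is defined accordingly. Let $\Lambda\ge\Lambda_0$, $\Omega=RZ_n$ and $x_0\in\Omega$. Consider

$$
F(x,\zeta)=\big(\mu\|x-\zeta\|^2-h_s(x)\big)e,
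$$

with $h_s$ as in Theorem 5.1 and $r=R$. Assumptions (A1)–(A3) hold. The lower order compares the numbers $\mu\operatorname{dist}(x,\Omega)^2-h_s(x)$, so every $\varepsilon$-efficient point lies in $U_s$. The same counting argument gives $Q+1\ge\frac23(\exp(n/8)-1)$ for every $n$.

## 6. Conclusion

For uniformly strongly convex UMOPs with bounded gradients and arbitrary compact uncertainty sets, a given decision can be improved to global $\varepsilon$-efficiency with a number of evaluations that depends on neither the dimension nor the number of scenarios. For small $\varepsilon$, Theorem 5.3 determines the logarithm of this number up to absolute constants for every ordering cone considered here. With Lipschitz Hessians, Newton models lower its order from $k\varepsilon^{-1}$, which is optimal for deterministic first-order methods, to $k\varepsilon^{-2/3}$. The same branching scheme approximates the complete weakly robust efficient set (Theorems 4.2 and 5.4).

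The following questions remain open.

- What is the complexity of randomized first-order methods with Lipschitz Hessians? Our results place its logarithm between the orders $k\Lambda$ and $k\kappa$.
- What are the sharp bounds when the dimension or the number of scenarios is small compared with $\Lambda$?
- Can the tree be pruned, and dictionaries for general cones be computed, efficiently enough for practical use?
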